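# When Are Shapley Values Local? Sharp Limits of Model Interpretation for Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the Shapley value of a feature can be recovered from a neighborhood of that feature in a graph. The L-Shapley and C-Shapley methods rest on this possibility, but their guarantees assume that distant features are nearly independent, which graphical models need not satisfy. We remove this assumption and determine the best possible error in two senses.

On average over inputs from a hidden Markov field on any graph, the risk of L-Shapley is governed by the number of edges that must be cut to leave pieces of small diameter. Once the hidden alphabet is large enough, no local method does better, up to universal constants in the risk and the radius.

At a fixed input, dimension two is critical. For scores whose interaction across a cut is at most proportional to the size of the cut, the optimal error at radius $k$ has order $k^{-1/2}$ on the line and $(\log\log k)^{-1/2}$ on the square grid. In three dimensions it does not tend to zero, even for a hidden Ising classifier. A block variant of L-Shapley attains both rates and converges on all planar graphs of bounded degree, whereas L-Shapley itself can fail on the line.

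## 1 Introduction

A common way to interpret a prediction is to divide credit for it among the input features. The Shapley value [19] is the standard rule for doing so [17, 20]. It compares each feature with every subset of the others, so the score of one word or pixel depends on the entire document or image.

Chen, Song, Wainwright and Jordan [8] proposed to place the features on a graph and to examine only subsets near the feature being scored. Their premise was that a model which approximately factorizes over the graph has approximately local Shapley values. Their theorems establish this under an additional near-independence assumption. They leave open whether graph structure is enough, which graphs qualify, and how large a neighborhood is needed.

In this paper, we answer these questions with upper bounds and with lower bounds against all local methods. The answer depends on whether the guarantee is required on average or at every input. The table gives the optimal order of the error at radius $k$ on large lattices, with the model parameters held fixed.

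| | Line | Square grid | Dimension $\ge3$ |
|---|---|---|---|
| Huber risk, averaged over inputs | $1/k$ | $1/k$ | $1/k$ |
| Absolute error, at every input | $1/\sqrt k$ | $1/\sqrt{\log\log k}$ | constant |

The first row concerns hidden Markov fields and is a case of a result for arbitrary graphs. It implies that local methods are consistent on a family of graphs exactly when the family is hyperfinite. The second row concerns black-box scores with bounded interaction across cuts, and its upper bounds need no probabilistic assumption. Chains and square grids, the two structures used in [8], turn out to be the only lattices on which such a guarantee is possible.

Section 2 fixes notation and Section 3 defines the methods. Section 4 states the results and compares them with earlier work. Section 5 gives examples, Section 6 discusses limitations, and Appendix A contains the proofs.

## 2 Background and preliminaries

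Throughout, $V$ is a set of $d\ge2$ features. Features and labels take finitely many values, and logarithms are natural.

### 2.1 Importance of a feature subset

A *score* is a function $v:2^V\to\mathbb R$. A model $P$ of the pair $(X,Y)$ and an input $x$ determine the *log-probability score* of [8],

$$v_x(S)=\sum_y P(y\mid x)\log P(y\mid x_S). \tag{1}$$

For two classes, we also consider the *log-odds score*

$$v_x(S)=\log\frac{P(Y=1\mid x_S)}{P(Y=0\mid x_S)}. \tag{2}$$

### 2.2 Shapley value

Order $V$ uniformly at random, and let $S_i$ be the set of predecessors of $i$. For $i\in W\subseteq V$, define

$$\phi_v^W(i)=\mathbb E\big[v((S_i\cap W)\cup\{i\})-v(S_i\cap W)\big]. \tag{3}$$

The *Shapley value* is $\phi_v=\phi_v^V$, and its entries sum to $v(V)-v(\emptyset)$. We write $\phi_x$ when $v=v_x$. Let $\mathbb E_p$ denote expectation over a set $S$ that contains each feature independently with probability $p$. Owen's formula [18] states that

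$$\phi_v(i)=\int_0^1\mathbb E_p\big[v(S\cup\{i\})-v(S\setminus\{i\})\big]\,dp. \tag{4}$$

### 2.3 The challenge with localizing Shapley values

Theorem 1 of [8] bounds the expected error of L-Shapley by $4\varepsilon$. It assumes that $X_i$ is $\varepsilon$-close to independent of the features outside a local set, given *any* subset of the other features in that set. The empty subset is included, so the hypothesis requires decay of correlations. The Markov property does not provide this: a chain whose features all equal one fair bit is a counterexample.

We make no decay assumption, and so we average the error over features. This is necessary, since the models below allow $Y$ to be the parity of two arbitrarily distant bits.

## 3 Methods

Let $G=(V,E)$ be a connected graph. We write $\mathcal N_k(i)$ for the ball of radius $k$ around $i$, and $\partial A$ for the set of edges with exactly one endpoint in $A$. The lattice $\{1,\dots,L\}^D$ is denoted by $[L]^D$.

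For a partition $\mathcal P$ of $V$, let $\mathrm{cut}(\mathcal P)=\frac12\sum_{A\in\mathcal P}|\partial A|$. We use two geometric quantities:

- $\tau_k$ is the minimum of $\mathrm{cut}(\mathcal P)/d$ over partitions whose pieces have diameter at most $k$, with distances measured in $G$.
- $\kappa_k$ is the same minimum over partitions whose pieces have at most $k$ vertices.

### 3.1 Local rules

**Definition 1.** A *local rule of order $k$* estimates $\phi_x(i)$ by a function of $x_{\mathcal N_k(i)}$ and of the values $v_x(T)$ for $T\subseteq\mathcal N_k(i)$. The function may depend on $G$ and $i$.

The *L-Shapley* estimate [8] is the local rule $\phi_v^{\mathcal N_k(i)}(i)$. C-Shapley is also a local rule. Our losses are convex, so the lower bounds extend to randomized rules.

### 3.2 Block Shapley

**Definition 2.** Fix a partition attaining $\kappa_k$ whose pieces, called *blocks*, are connected. The *B-Shapley estimate of order $k$* is $\phi_v^W(i)$, where $W$ is the block containing $i$.

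Such a partition exists, because splitting a piece into its components cuts no new edges. B-Shapley is a local rule of order $k$ and uses at most $2^kd$ evaluations. It differs from L-Shapley in that neighboring features share one window. On the line and the square grid, tilings by intervals and squares give the same rates as an optimal partition.

## 4 Properties

We treat the two kinds of guarantee in turn. The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

### 4.1 Approximation of the Shapley value on average

A distribution $Q$ has *width $b$* on $G$ if

$$Q(x)=\sum_{z\in(\{0,1\}^b)^E}\ \prod_{i\in V}f_i(x_i,z_{E(i)}),\qquad f_i\ge0,$$

where $E(i)$ is the set of edges at $i$. Every field with $2^b$ states that factorizes over the cliques of $G$ has width $b$, even when observed through independent noise. To see this, order the vertices, let each edge carry the state of its earlier endpoint, and give each clique factor to its last vertex. Arbitrarily strong couplings and hard constraints are allowed.

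A model has *type $(b,\eta)$* if the law of $X$, and each conditional law of $X$ given $Y=y$, satisfies $\mathrm{KL}(\cdot\,\|\,Q)\le\eta d$ for some $Q$ of width $b$. The choice of $Q$ may differ from law to law. Thus $\eta$ is the error of the factorization per feature.

Let $h$ be the Huber loss, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. For the score (1), define

$$\mathrm{Risk}(\hat\phi)=\frac1d\sum_{i\in V}\mathbb E\,h\big(\hat\phi_X(i)-\phi_X(i)\big).$$

**Theorem 1.** *For every graph and every model of type $(b,\eta)$, L-Shapley of order $k$ satisfies*

$$\mathrm{Risk}\le 9b\,\tau_k+6\eta .$$

**Theorem 2.** *Let $G$ be any connected graph and $k\ge1$. Suppose that $\tau_{32k}>0$ and $b\ge C\log(2+1/\tau_{32k})$. Then every local rule of order $k$ satisfies*

$$\mathrm{Risk}\ge c\,b\,\tau_{32k}$$

*on some model of type $(b,0)$. On $[L]^D$ with $L\ge2k+2$, the lower bound $cb/k$ holds for every $b\ge1$.*

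Tiling $[L]^D$ by cubes gives $\tau_k\le D^2/k$, so the optimal risk there has order $b/k$.

Call a family of graphs *hyperfinite* if $\sup_G\tau_k(G)\to0$ as $k\to\infty$. For bounded degrees this is the usual notion.

**Corollary 1.** *On a hyperfinite family, for every $b$, the risk of L-Shapley tends to zero with $k$, uniformly over graphs and models of type $(b,0)$. On any other family, there is a fixed $b$ for which no sequence of local rules has this property.*

For the second claim, there is $t>0$ such that each $k$ admits a graph with $\tau_{32k}\ge t$. Theorem 2 then applies with any $b\ge C\log(2+1/t)$.

These results are most informative for structured labels, as in tagging and segmentation, and for the likelihood score treated in Lemma 1. With few classes, the score (1) has little credit to distribute: the zero estimate has risk at most $\frac32H(Y)/d$ (see Appendix A.1). The log-odds score has no such limitation, and it is covered by the next results.

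### 4.2 Approximation of the Shapley value at every input

A score $v$ has *interaction at most $\beta$* if

$$\big|v(S)-v(S\cap A)-v(S\setminus A)+v(\emptyset)\big|\le\beta|\partial A|\qquad\text{for all }S,A\subseteq V. \tag{5}$$

This condition concerns a single set function, regardless of how it is computed or how features are masked.

For example, suppose that each class has a law proportional to

$$\sum_\sigma\prod_i f_i(x_i,\sigma_i)\exp\Big(\sum_{ij\in E}J_{ij}(\sigma_i,\sigma_j)\Big),\qquad |J_{ij}|\le J. \tag{6}$$

Let $Z(S)$ be the sum of (6) over the features outside $S$. Deleting the couplings on $\partial A$ changes $\log Z(S)$ by at most $J|\partial A|$ and makes it additive across $A$. Hence the log-odds score has interaction at most $8J$, at every input that is possible under both classes.

We now measure error by $\mathrm{Err}(\hat\phi)=\frac1d\sum_i|\hat\phi(i)-\phi_v(i)|$.

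**Theorem 3.** *Let $k\ge16$ and $a_k=\max_{n\le k}\kappa_n\sqrt n$. For every graph and every score with interaction at most $\beta$, B-Shapley of order $k$ satisfies*

$$\mathrm{Err}\le C\beta\min\Big\{\kappa_k\sqrt k,\ \frac{a_k}{\sqrt{\log\log k}}\Big\}.$$

On the line, $\kappa_k\le1/k$. In a planar graph, removing $O(d/\sqrt n)$ vertices leaves components of size at most $n$ [16]. The error on planar graphs of maximum degree $\Delta$ is therefore at most $C\Delta\beta/\sqrt{\log\log k}$. Both rates are optimal.

**Theorem 4.** *Let $G=[L]^D$, $k\ge16$ and $L\ge8k$. For every local rule of order $k$, there is a score with interaction at most $\beta$ on which $\mathrm{Err}\ge c_D\,\beta\,\epsilon_D(k)$. Here $c_D>0$ depends only on $D$, and*

$$\epsilon_1(k)=k^{-1/2},\qquad \epsilon_2(k)=(\log\log k)^{-1/2},\qquad \epsilon_D(k)=1\quad(D\ge3).$$

Taking $A=\{i\}$ in (5) shows that the estimate $v(\{i\})-v(\emptyset)$ has error at most $2D\beta$. For $D\ge3$, no bounded neighborhood improves on it by more than a constant factor in the worst case.

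This failure also occurs in a simple Markov model. Take two equally likely classes on $\{\pm1\}^V$. In class 0, $X$ is uniform. In class 1, draw spins $\sigma\in\{\pm1\}^V$ with weight $\exp(J\sum_{ij\in E}\sigma_i\sigma_j)$, and then draw the features independently with $P(x_i\mid\sigma_i)=(1+\theta x_i\sigma_i)/2$.

**Theorem 5.** *For each $D\ge3$ there are $J,\theta,c_D>0$ with the following property. For every $k$ and all sufficiently large $L$, every local rule of order $k$ has $\mathrm{Err}\ge c_D$ for the log-odds score of this classifier on $[L]^D$, at some input.*

By Theorems 3 and 5, the log-odds Shapley values of all models (6) can be approximated locally, uniformly over inputs and lattice sizes, if and only if $D\le2$.

The threshold has an informal explanation. The random coalition in (4) fluctuates by about $r^{D/2}$ in a cube of side $r$. The influence of the exterior on that cube is at most of order $r^{D-1}$. The two balance when $D=2$.

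### 4.3 Connections with related work

#### 4.3.1 Structured Shapley approximations

Like [8], the local data valuation method of Yang et al. [22] bounds the error in terms of a non-local quantity that is assumed to be small. Heidari and Rabusseau [12] fit a graph-structured tensor network surrogate to the whole game. We know of no earlier minimax characterization of local Shapley estimation.

#### 4.3.2 Inference and codes on amenable graphs

The closest precursor of Theorem 1 is due to El Alaoui and Montanari [10]. They show that posterior marginals on amenable graphs are local for almost every rate of revealed labels, and they give a counterexample on random regular graphs. The idea of charging non-local information to a boundary is theirs. Random-order entropy formulas also appear in [2, 3].

The main addition here is Theorem 2, a quantitative converse on every graph. Its proof uses Tanner codes [21] and the rounding scheme of Kleinberg and Tardos [15]. Related geometric bounds and constructions for codes appear in [4, 6]. Hutchcroft, Rospuskova and Tamuz [13] characterize hyperfiniteness by a different task, local coordination.

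#### 4.3.3 Disordered spin systems

The comparison of $r^{D/2}$ with $r^{D-1}$ is the argument of Imry and Ma [14], made rigorous for spin systems by Aizenman and Wehr [1]. For systems on $\mathbb Z^2$ with Gaussian disorder, Dario, Harel and Peled [9] bound averaged boundary effects by inverse powers of $\log\log L$. We borrow from this literature the idea of accumulating gains over many scales.

Theorem 3 needs no Gibbs structure and holds for arbitrary set functions on planar graphs of bounded degree. Its proof uses Riesz products, and Theorem 4 shows that its rate is exact. Theorem 5 is deduced from the phase transition proved by Bricmont and Kupiainen [7].

## 5 Examples

### 5.1 Sequences

Shared windows matter in Theorem 3. On the line, let $v(S)=1$ if $S$ is nonempty and contains $(\min S+\max S)/2$, and let $v(S)=0$ otherwise. This score has interaction at most 2, and its Shapley values sum to at most 1.

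Consider L-Shapley at a position $k<i\le d-k$. With probability $1/3$, both $i-k$ and $i+k$ precede $i$, and the marginal contribution is 1. The contribution can be $-1$ only if $i$ precedes all $k$ neighbors on one side, which has probability at most $2/(k+1)$. Hence L-Shapley has

$$\mathrm{Err}\ge\frac13-\frac2{k+1}-O(k/d),$$

whereas B-Shapley has error $O(k^{-1/2})$.

### 5.2 Images

On the square grid, the hard instance in Theorem 4 is built from an ordinary convolutional network. After rescaling, each layer is a $2\times2$ convolution with stride two and weights $1/2$, followed by a hard tanh. The output is multiplied by the mean intensity of a distant patch. For scores of this kind, error $\varepsilon\beta$ can require radius $\exp\exp(c/\varepsilon^2)$.

## 6 Discussion

Graph structure alone justifies local Shapley values on average precisely on hyperfinite families. On lattices, it justifies them at every input precisely in dimensions one and two.

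The results have limits. On general graphs, Theorem 2 needs logarithmic width and loses a constant factor in the radius, and its hard instances have large label sets. The rates of Theorem 4 in dimensions one and two are sharp for the class (5). We do not claim that they are sharp for the smaller class (6).

## A Proof of Theorems

For a vector $w$ indexed by $V$, we write $w(A)=\sum_{j\in A}w_j$.

### A.1 Proof of Theorem 1

We use two properties of the Huber loss:

$$h(t)\le\tfrac32(t+e^{-t}-1),\qquad h(s-t)\le2h(s)+2h(t). \tag{7}$$

The first follows from Taylor's theorem for $t\le1$. For $t\ge1$, the difference of its two sides is at least $(\log3-1)/2$. The second follows from convexity and $h(2t)\le4h(t)$.

**Lemma 1.** *Suppose that $\mathrm{KL}(P\|Q)\le\eta d$, where $Q$ has width $b$. Let $e^P_x(i)$ be the Shapley value minus the L-Shapley estimate for the score $S\mapsto\log P(x_S)$. Then*

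$$\frac1d\sum_i\mathbb E_{X\sim P}\,h(e^P_X(i))\le\tfrac32\,(2b\tau_k\log2+\eta).$$

*Proof.* Let $\mathcal P$ attain $\tau_k$. The piece $A(i)$ containing $i$ lies in $\mathcal N_k(i)$. By (3), $e_X^P(i)$ is the average over orderings of

$$L_i=\log\frac{P(X_i\mid X_{S_i})}{P(X_i\mid X_{S_i\cap\mathcal N_k(i)})}.$$

Fix an ordering. Summing over $x_i$ gives $\mathbb Ee^{-L_i}\le1$. By (7), and since conditioning reduces entropy,

$$\tfrac23\,\mathbb Eh(L_i)\le\mathbb EL_i\le H(X_i\mid X_{S_i\cap A(i)})-H(X_i\mid X_{S_i}).$$

By the chain rule, the right sides sum to $\sum_{A\in\mathcal P}H(X_A)-H(X)$.

Under $Q$, the blocks $X_A$ are independent given the labels on the cut edges, and the conditional law of $X_A$ depends only on $z_{\partial A}$. Let $Q_A$ be the uniform mixture of these $2^{b|\partial A|}$ laws, choosing arbitrary laws for impossible labels. Then $Q(x)\le2^{2b\,\mathrm{cut}(\mathcal P)}\prod_AQ_A(x_A)$. Therefore

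$$\sum_AH(X_A)-H(X)\le\mathbb E\log\frac{P(X)}{\prod_AQ_A(X_A)}\le\eta d+2bd\tau_k\log2 .$$

Jensen's inequality over the ordering finishes the proof. ∎

By Bayes' rule, $\log P(y\mid x_S)=\log P(x_S\mid y)-\log P(x_S)+\log P(y)$. The error of L-Shapley for the score (1) is thus

$$\mathbb E\big[e_X^{P(\cdot\mid Y)}(i)\,\big|\,X\big]-e_X^P(i).$$

Apply (7), Jensen's inequality, and Lemma 1 to the marginal law and to each conditional law. The risk is at most $6(2b\tau_k\log2+\eta)\le9b\tau_k+6\eta$. ∎

The bound for the zero estimate in Section 4.1 follows in the same way from $L_i=\log\big(P(Y\mid X_{S_i},X_i)/P(Y\mid X_{S_i})\big)$. These variables satisfy $\mathbb Ee^{-L_i}\le1$ and $\sum_i\mathbb EL_i=I(X;Y)\le H(Y)$.

### A.2 Proof of Theorem 2

We first reduce the problem to finding a code whose redundancy is invisible in every ball.

**Lemma 2.** *Distribute $N$ bits among the vertices. Let $\mathcal C\subseteq\mathbb F_2^N$ be a subspace of codimension $K$ whose uniform law has width $b$. Suppose that no nonzero vector of $\mathcal C^\perp$ is supported in a ball of radius $k$. Then, for each $\alpha\in[0,1]$, every local rule of order $k$ has risk at least*

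$$(\alpha K\log2-\alpha^2N)/(2d)$$

*on some model of type $(b,0)$.*

*Proof.* Let $X$ be uniform on $\mathbb F_2^N$, with feature $i$ consisting of the bits at $i$. In model 1, $Y$ is the coset $X+\mathcal C$. In model 0, $Y$ is an independent uniform coset. Both models have type $(b,0)$.

If $T$ lies in a ball, then $\mathcal C$ projects onto all assignments of the bits in $T$. Hence $X_T$ is independent of $Y$, and $v_x(T)=-K\log2$ in both models. The rule therefore returns the same value $u$ at $i$ in both.

The Shapley values vanish in model 0. In model 1 they sum to $K\log2$ and vanish at vertices without bits. For the value $\phi$ at $i$ in model 1,

$$\tfrac12\big(h(u)+h(u-\phi)\big)\ge h(\phi/2)\ge\alpha\phi/2-\alpha^2/2 .$$

Sum this over the at most $N$ vertices with bits and average over $X$. ∎

**Case 1: lattices.** Choose at least $d/(8k)$ disjoint straight segments of $2k+2$ vertices. Put $b$ bits at each end of each segment, and let $\mathcal C$ require the two ends to agree. Copying the bits along the segment gives width $b$, and no ball of radius $k$ contains both ends. Here $N=2K$ and $K\ge bd/(8k)$. Lemma 2 with $\alpha=(\log2)/4$ gives the claim.

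**Case 2: general graphs.** Write $\tau=\tau_{32k}$. The next lemma determines where to place visible and hidden bits.

**Lemma 3.** *There are $w,s\in[0,\infty)^V$ with $w(V)-3s(V)\ge d\tau/4$ and*

$$w(A\cap\mathcal N_{2k}(u))-s(A)\le|\partial A|\qquad\text{for all }u\in V,\ A\subseteq V. \tag{8}$$

*Proof.* Let $\nu$ be the maximum of $w(V)-3s(V)$ subject to (8). It is finite, by the constraints with $A=\{u\}$. Linear programming duality gives weights $y_{uA}\ge0$ such that $\sum y_{uA}|\partial A|=\nu$ and, for every vertex $j$,

$$\sum_{(u,A):\,j\in A\cap\mathcal N_{2k}(u)}y_{uA}\ge1,\qquad\sum_{(u,A):\,j\in A}y_{uA}\le3. \tag{9}$$

Put $r=14k+2$. For each $(u,A)$, apply Menger's theorem in the induced graph $G[A]$, between $A\cap\mathcal N_{2k}(u)$ and $A\setminus\mathcal N_r(u)$. It gives some number $p_{uA}\ge0$ of edge-disjoint paths between these sets, together with a set $B_{uA}$ satisfying

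$$A\cap\mathcal N_{2k}(u)\subseteq B_{uA}\subseteq A\cap\mathcal N_r(u),\qquad|\partial B_{uA}|\le|\partial A|+p_{uA}.$$

The ends of each such path $\gamma$ are at distance at least $3(4k+1)$. Mark four vertices of $\gamma$, at distances $0$, $4k+1$, $2(4k+1)$ and $3(4k+1)$ in $G$ from its start. Let $w^\gamma$ be the indicator of the marks and $s^\gamma$ the indicator of the start.

A ball of radius $2k$ contains at most one mark. A set that contains a mark but not the start has a boundary edge on $\gamma$. Thus, for all $u'$ and $A'$,

$$w^\gamma(A'\cap\mathcal N_{2k}(u'))-s^\gamma(A')\le|\gamma\cap\partial A'|.$$

Give weight $y_{uA}/3$ to each path belonging to $(u,A)$. By (9), every edge carries total weight at most one. The weighted sum of the pairs $(w^\gamma,s^\gamma)$ therefore satisfies (8). Each pair has objective value $4-3=1$, so $\sum y_{uA}p_{uA}\le3\nu$. It follows that

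$$\sum y_{uA}|\partial B_{uA}|\le4\nu .$$

Give each $B_{uA}$ an independent exponential clock of rate $y_{uA}$. Assign each vertex to the first set containing it whose clock rings. By (9), the sets containing a vertex have total rate at least one. An edge $e$ is cut only if the first set meeting $e$ contains just one endpoint, which has probability at most $\sum y_{uA}\mathbf 1\{e\in\partial B_{uA}\}$.

The pieces have diameter at most $2r\le32k$, and the expected cut is at most $4\nu$. Hence $d\tau\le4\nu$. ∎

*The random code.* Decreasing $b$ by one if necessary, assume that it is even. Set $\lambda=b/8$ and $\delta=\tau/48$.

Obtain independent integers $n_j$ and $m_j$ by randomly rounding $\lambda w_j$ and $2\lambda(s_j+\delta)$ to adjacent integers, preserving their means. A rounded variable $n$ with mean $\mu$ satisfies $\mathbb E2^n\le e^\mu$ and $\mathbb E2^{-n}\le e^{-\mu/2}$. Lemma 3 gives $s(V)\le w(V)/3$ and $d\tau\le4w(V)$, so

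$$\mathbb E\,n(V)=\lambda w(V),\qquad\mathbb E[n(V)-m(V)]\ge\lambda w(V)/6. \tag{10}$$

Place $b$ hidden bits on each edge and $m_j$ private hidden bits at each vertex $j$. A vertex *sees* its private bits and the bits on its edges. Give vertex $j$ a total of $b\deg(j)/2$ *checks* and $n_j$ *outputs*. Each is an independent, uniformly random linear form in the bits that $j$ sees.

A *relation* is a nonempty set of these forms with sum zero. Its *support* is the set of vertices owning its forms. Call it *bad* if all its outputs, possibly none, belong to one ball of radius $k$. Nonadjacent vertices see disjoint bits, so every bad relation contains a bad relation with connected support. Let $Z$ be the number of the latter.

*Counting bad relations.* If a bad relation has support $A$, its outputs lie in $\mathcal N_{2k}(u)$ for some $u\in A$. Fix $n$, $m$, $u$ and $A$, and put $\mathrm{vol}(A)=\sum_{j\in A}\deg(j)$. There are at most

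$$2^{\,b\,\mathrm{vol}(A)/2+n(A\cap\mathcal N_{2k}(u))}$$

candidate sets of forms. The sum of each candidate is a uniform linear form in the $b(\mathrm{vol}(A)+|\partial A|)/2+m(A)$ bits seen by $A$. Using (8) and $2^{-b/2}e^\lambda\le e^{-3\lambda/2}$, we obtain

$$\mathbb EZ\le\sum_u\sum_{A\ni u}2^{-b|\partial A|/2}\,\mathbb E\,2^{\,n(A\cap\mathcal N_{2k}(u))-m(A)}\le\sum_u\sum_{A\ni u}e^{-\frac32\lambda|\partial A|-\lambda\delta|A|},$$

where $A$ ranges over connected sets.

Let $q=1-e^{-\lambda}$. If the constant $C$ in the theorem is large enough, then

$$q\ge e^{-\lambda\delta/2},\qquad e^{-\lambda/96}\le\lambda\tau/48.$$

When edges are kept independently with probability $q$, the component of $u$ equals $A$ with probability at least $q^{|A|}(1-q)^{|\partial A|}$. These numbers therefore sum to at most one over $A$.

Moreover, $|\partial A|+\delta|A|\ge1/48$. Indeed, either $\partial A$ is nonempty, or $A=V$ and we use that $d\tau$ is a positive integer. Each term in the bound on $\mathbb EZ$ is thus at most $e^{-\lambda/96}q^{|A|}(1-q)^{|\partial A|}$, and

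$$\mathbb EZ\le d\,e^{-\lambda/96}\le\lambda w(V)/12. \tag{11}$$

*Removing bad relations.* Delete one form from each bad relation with connected support. No bad relation remains. Let $\mathcal C$ consist of the values taken by the remaining outputs on hidden vectors at which all remaining checks vanish.

The uniform law on $\mathcal C$ has width $b$. To see this, take $f_j$ proportional to the number of private assignments that satisfy the checks at $j$ and produce $x_j$.

The nonzero vectors of $\mathcal C^\perp$ are exactly the output parts of relations, so none is supported in a ball. Distinct relations have distinct output parts, since otherwise their sum would be bad. At least $b|E|+n(V)-Z$ forms remain, in $b|E|+m(V)$ unknowns. Consequently,

$$K\ge n(V)-m(V)-Z,\qquad N\le n(V).$$

With $\alpha=(\log2)/24$, equations (10) and (11) give

$$\mathbb E[\alpha K\log2-\alpha^2N]\ge\alpha^2\lambda w(V)\ge\alpha^2bd\tau/32 .$$

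Some outcome attains this bound, and Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 3

For each block $W$, put $g_W(S)=v(S)-v(S\cap W)$. The error at $i\in W$ is $\phi_v(i)-\phi_v^W(i)=\phi_{g_W}(i)$. Let $s_i\in\{\pm1\}$ be its sign, and define

$$\xi_i=s_i\,\frac{\mathbf 1\{i\in S\}-p}{\sqrt{p(1-p)}}.$$

The products $\xi_T=\prod_{i\in T}\xi_i$ are orthonormal under $\mathbb E_p$. For any score $g$,

$$\mathbb E_p[g\,\xi_i]=s_i\sqrt{p(1-p)}\;\mathbb E_p[g(S\cup\{i\})-g(S\setminus\{i\})].$$

Hence (4) yields

$$d\cdot\mathrm{Err}=\int_0^1\frac{F(p)}{\sqrt{p(1-p)}}\,dp,\qquad F(p)=\sum_W\mathbb E_p[g_W\,\xi(W)]. \tag{12}$$

Let $A\subseteq W$. Applying (5) to $S$ and to $S\cap W$ gives $|g_W(S)-g_W(S\setminus A)|\le2\beta|\partial A|$. Since $S\setminus A$ is independent of $S\cap A$, every mean-zero function $f$ of $S\cap A$ satisfies

$$|\mathbb E_p[g_Wf]|\le2\beta|\partial A|\;\mathbb E_p|f|. \tag{13}$$

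**One scale.** Take $A=W$ and $f=\xi(W)$, so that $\mathbb E_p|f|\le\sqrt k$. This gives

$$|F(p)|\le4\beta d\,\kappa_k\sqrt k. \tag{14}$$

By (12), $\mathrm{Err}\le4\pi\beta\kappa_k\sqrt k$, which is the first bound. It implies the second for bounded $k$, so we now assume that $k$ is large.

**Many scales.** The idea is to replace $\xi(A)$ by a function with the same linear part and a smaller $L^1$ norm. The higher-order terms that this introduces become small when averaged over scales.

Let $n$ range over the powers of four in $[\sqrt k,k]$. Their number $M$ has order $\log k$. Set

$$\Lambda=\sqrt{\tfrac12\log M},\qquad t_n=\Lambda/\sqrt n.$$

Let $\mathcal P_n$ be the common refinement of the block partition and a partition attaining $\kappa_n$. Its pieces have at most $n$ vertices, and $\mathrm{cut}(\mathcal P_n)\le2a_kd/\sqrt n$.

Suppose first that $p(1-p)\ge\Lambda^2/\sqrt k$, so that $t_n|\xi_i|\le1$. For $A\in\mathcal P_n$, define

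$$f_{n,A}=\frac1{t_n}\Big(\prod_{i\in A}(1+t_n\xi_i)-1\Big).$$

The product is nonnegative and has mean one. Thus $f_{n,A}$ has mean zero and $\mathbb E_p|f_{n,A}|\le2\sqrt n/\Lambda$. Expanding the products gives

$$\xi(W)=\frac1M\sum_n\sum_{\substack{A\in\mathcal P_n\\A\subseteq W}}f_{n,A}-\frac1M\sum_nr_{n,W},\qquad r_{n,W}=\sum_{\substack{A\in\mathcal P_n\\A\subseteq W}}\ \sum_{\substack{T\subseteq A\\|T|\ge2}}t_n^{|T|-1}\xi_T. \tag{15}$$

By (13), the first term of (15) contributes to $|F(p)|$ at most

$$\frac1M\sum_n\sum_{A\in\mathcal P_n}\frac{4\beta|\partial A|\sqrt n}{\Lambda}\le\frac{16a_k\beta d}{\Lambda}.$$

For $n\le n'$, orthonormality and $nt_nt_{n'}=\Lambda^2\sqrt{n/n'}$ give

$$\mathbb E_p[r_{n,W}\,r_{n',W}]\le\sum_{\substack{A\in\mathcal P_n\\A\subseteq W}}\sum_{j\ge2}\binom{|A|}j(t_nt_{n'})^{j-1}\le|W|\sum_{j\ge2}\frac{(nt_nt_{n'})^{j-1}}{j!}\le k\,e^{\Lambda^2}\sqrt{n/n'}.$$

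The scales are powers of four, so the factors $\sqrt{\min(n,n')/\max(n,n')}$ sum to at most $3M$ over ordered pairs. The second term of (15) therefore has second moment at most $3ke^{\Lambda^2}/M=3kM^{-1/2}$. By (13) with $A=W$, it contributes at most $7a_k\beta dM^{-1/4}$ to $|F(p)|$.

The remaining values of $p$ have measure $O(\Lambda k^{-1/4})$ under $dp/\sqrt{p(1-p)}$, and for them we use (14). Altogether,

$$\mathrm{Err}\le Ca_k\beta\big(\Lambda^{-1}+M^{-1/4}+\Lambda k^{-1/4}\big)\le\frac{C'a_k\beta}{\sqrt{\log\log k}}.\qquad∎$$

### A.4 Proof of Theorem 4

**Construction.** Let $\ell$ be the power of two in $[k,2k)$. Pack disjoint cubes $R$ of side $4\ell$ into $[L]^D$, covering at least a $2^{-D}$ fraction of the vertices. Give each $R$ its dyadic subdivision. Let $Q$ and $Q'$ be its dyadic cubes of side $\ell$ at two opposite corners. No ball of radius $k$ meets both.

Let $s_i=(-1)^{i_1+\dots+i_D}$, and fix $0<\epsilon\le1/2$. For $i\in Q$, put $g_{\{i\}}(S)=\epsilon s_i\mathbf 1\{i\in S\}$. For a dyadic cube $B\subseteq Q$ of side $r\ge2$, define recursively

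$$u_B=\sum_{B'\text{ child of }B}g_{B'},\qquad g_B=\max\{-r^{D-1},\ \min\{u_B,\ r^{D-1}\}\}.$$

Finally, let

$$v_R(S)=g_Q(S)\,\frac{|S\cap Q'|}{\ell^D},\qquad v=\sum_Rv_R.$$

The score $v$ vanishes on all subsets of balls of radius $k$. A local rule thus gives the same output for $v$ and $-v$ at a common input. Its error on one of them is at least $\frac1d\sum_i|\phi_v(i)|$. The same holds for multiples of $v$.

**The interaction is bounded.** Change $S$ inside a dyadic cube of $R$ of side $r$. Truncation is 1-Lipschitz, so $g_Q$ changes by at most $2r^{D-1}$. The second factor of $v_R$ changes by at most $\min(1,r/\ell)^D$, and $|g_Q|\le\ell^{D-1}$. Hence $v_R$ changes by at most $3r^{D-1}$.

The left side of (5) for $v_R$ depends on $A$ only through $A\cap R$, and it is unchanged by complementation in $R$. We may therefore assume that $A\subseteq R$ and $|A|\le|R|/2$.

We cover $A$ as in the boxing inequality [11]. For each $i\in A$, take the largest dyadic cube containing $i$ in which $A$ has density above $1/2$. Its parent has density $\rho\in[2^{-D-1},1/2]$. The maximal such parents are disjoint and cover $A$.

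In such a parent, of side $r$, join each ordered pair of vertices by correcting the coordinates one at a time. Each edge lies on at most $r^{D+1}$ of these paths, and $\rho(1-\rho)r^{2D}$ paths lead from $A$ to its complement. The parent thus contains at least $2^{-D-2}r^{D-1}$ edges of $\partial A$.

Both $|v_R(S)-v_R(S\setminus A)|$ and $|v_R(S\cap A)-v_R(\emptyset)|$ are at most the sum of $3r^{D-1}$ over the cover. Summing over $R$ shows that $v$ has interaction at most $2^{D+5}$.

**The Shapley values are large.** Let $B\subseteq Q$ be dyadic of side $r\ge2$. Reflecting $B$ in its first coordinate preserves the subdivision and reverses every sign $s_i$. Since truncation is odd, $\mathbb E_pu_B=0$.

One feature changes $u_B$ by at most $\epsilon$. The bounded differences inequality then gives

$$\mathbb P_p\big(|u_B|>r^{D-1}/2\big)\le2\exp\big(-r^{D-2}/(2\epsilon^2)\big).$$

Take $\epsilon=c\,\epsilon_D(k)$ with $c$ small. In each of the three cases, these bounds sum to at most $1/2$ over $r=2,4,\dots,\ell$.

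Fix $i\in Q$. By monotonicity of truncation, $s_i[g_Q(S\cup\{i\})-g_Q(S\setminus\{i\})]$ is nonnegative. With probability at least $1/2$, every cube $B$ above $i$ has $|u_B|\le r^{D-1}/2$. On that event none of these cubes truncates, with or without $i$, and the quantity equals $\epsilon$.

By (4) and the independence of $S\cap Q$ and $S\cap Q'$,

$$|\phi_v(i)|\ge\int_0^1p\,\frac\epsilon2\,dp=\frac\epsilon4 .$$

The cubes $Q$ cover at least an $8^{-D}$ fraction of $V$. Multiplying $v$ by $2^{-D-5}\beta$ proves the theorem. ∎

### A.5 Proof of Theorem 5

We use the following case of the theorem of Bricmont and Kupiainen [7]; see also [5, Chapter 7].

> For $D\ge3$ there are $J,\delta>0$ with the following property. If the fields $\zeta_i$ are i.i.d., symmetric and bounded in absolute value by $\delta$, then the plus and minus Gibbs measures on $\mathbb Z^D$ with weight $\exp(J\sum\sigma_i\sigma_j+\sum\zeta_i\sigma_i)$ are almost surely distinct.

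We also use the standard FKG monotonicity of magnetizations in the fields and boundary conditions. Fix this $J$, and choose $\theta\in(0,1/2]$ with $\operatorname{artanh}\theta\le\delta$.

**Set-up.** For $\omega\in\{-1,0,1\}^V$, let

$$\Psi(\omega)=\log\mathbb E_\sigma\prod_i(1+\theta\omega_i\sigma_i).$$

The log-odds score is $v_x(S)=\Psi(\omega)$ with $\omega_i=x_i\mathbf 1\{i\in S\}$. Tilting by the product gives the Ising model with fields $\omega_i\operatorname{artanh}\theta$.

Let $m_i$ be the mean of $\sigma_i$ in this model after $\omega_i$ is reset to zero. Restoring $\omega_i$ adds $\log(1+\theta\omega_im_i)$ to $\Psi$. In particular, $|\phi_x(i)|\le1$. A superscript $+$ denotes the same objects with plus boundary conditions. For a constant $C$ depending on $J$ and $D$, we have $|\Psi-\Psi^+|\le CL^{D-1}$.

Draw the $x_i$ independently with mean $\mu$, and draw $S$ with density $p$. Direct differentiation gives

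$$\frac{d}{d\mu}\mathbb E\Psi=p\,M_p(\mu),\qquad M_p(\mu)=\sum_i\mathbb E\operatorname{artanh}(\theta m_i),$$

and likewise for $\Psi^+$. Both $M_p$ and $M_p^+$ are nondecreasing, by monotonicity in the fields. Integrating from $0$ to $\mu>0$ gives

$$p\mu\,M_p(\mu)\ge p\mu\,M_p^+(0)-2CL^{D-1}. \tag{16}$$

**A small bias has a large effect.** At $\mu=0$, let $m^\pm$ be the infinite-volume plus and minus versions of $m_i$ at the origin. The two Gibbs measures are stochastically ordered and distinct, so some one-site magnetization differs. By stationarity, this happens at the origin with positive probability.

That magnetization is $(m^\pm+\theta\omega_0)/(1+\theta\omega_0m^\pm)$, which is strictly increasing in $m^\pm$. Hence $m^+\ge m^-$, strictly with positive probability. Since $m^-$ has the law of $-m^+$,

$$\gamma(p):=\mathbb E\operatorname{artanh}(\theta m^+)>0.$$

Finite-volume plus states dominate the infinite-volume one, so $M_p^+(0)\ge d\,\gamma(p)$. Put $\bar\gamma=\int_0^1\gamma(p)\,dp>0$. This number does not depend on $k$ or $\mu$.

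By (4), and since $m_i$ is independent of $x_i$,

$$\mathbb E_\mu[x_i\phi_x(i)]=\int_0^1\mathbb E\Big[\operatorname{artanh}(\theta m_i)+\frac\mu2\log(1-\theta^2m_i^2)\Big]dp .$$

For every fixed $\mu>0$, (16) and Fatou's lemma now give

$$\liminf_{L\to\infty}\frac1d\sum_i\mathbb E_\mu[x_i\phi_x(i)]\ge\bar\gamma-\mu .$$

Spin-flip symmetry gives $\phi_{-x}=\phi_x$, so this average changes sign when $\mu$ is replaced by $-\mu$.

**Local rules cannot detect the bias.** For this fixed model, a local estimate $\hat\phi_x(i)$ is a function of $x_{\mathcal N_k(i)}$ alone. Truncating it to $[-1,1]$ does not increase its error.

The laws of $x_{\mathcal N_k(i)}$ under $\mu$ and $-\mu$ are within total variation distance $\mu(2k+1)^D$. The two expectations of $x_i\hat\phi_x(i)$ therefore differ by at most $2\mu(2k+1)^D$. It follows that, as $L\to\infty$,

$$\mathbb E_\mu\mathrm{Err}+\mathbb E_{-\mu}\mathrm{Err}\ge2\bar\gamma-2\mu-2\mu(2k+1)^D-o(1),$$

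uniformly over local rules. Choose $\mu$ small in terms of $k$, and then take $L$ large. The right side is at least $\bar\gamma$, so some input has error at least $\bar\gamma/2$. ∎
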